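\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator*{\mean}{mean}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Chaitin's $\Omega$ and the Dimensions of\\ Computable Self-Affine Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which sufficiently large real numbers are dimensions of sets generated by finitely many affine contractions with computable coefficients. There is an integer $N_0$ such that a real number $D\ge N_0$ is the Hausdorff dimension of such a set if and only if $D$ is the lower limit of a computable sequence of rationals. A real number $D>2$ is the packing dimension of such a set if and only if it is the upper limit of a computable sequence of rationals. The sets constructed are strongly separated and have diagonal rational linear parts. Their translations are computable but need not be rational, and the ambient dimension may depend on $D$. In particular, $N_0+\Omega$ occurs as a Hausdorff dimension, where $\Omega$ is Chaitin's halting probability, and $2+\Omega$ occurs as a packing dimension in $\R^6$.
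\end{abstract}

\textbf{Key words\/}: Chaitin's $\Omega$, Hausdorff dimension, packing dimension, self-affine set, computable real number.

\medskip
\textbf{Mathematics Subject Classification}\,: Primary 28A80, 03D78; Secondary 68Q30, 28A78.

\section{Introduction}

The dimension of a self-similar set with the open set condition is the solution $D$ of $\sum c_i^D=1$, where the $c_i$ are the contraction ratios. Hence it is computable whenever the maps are. Tadaki \cite[Theorem 4.3]{T} used this fact to show that such a set contains points whose degree of randomness is given exactly by its dimension; see also \cite{LM}. In the same paper he generalized Chaitin's $\Omega$ to $\Omega^D$, and he built a self-similar set from the halting set of a universal algorithm. That set needs infinitely many maps, one for each halting program.

We ask whether the halting problem can determine the dimension of a set generated by \emph{finitely} many computable affine maps. Such a set can be drawn to any prescribed accuracy. Its affinity dimension, which is the Hausdorff dimension in typical situations, is computable by a theorem of Morris \cite{M}. Some geometric properties of affine attractors are known to be undecidable \cite{Du,JK}, and Jolivet and Kari \cite[Section 5]{JK} raised the question of the computability of dimension for systems with rational coefficients. We know of no published example of a finite computable affine system whose attractor has a noncomputable dimension.

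We show that, above a threshold, computability of the maps imposes only the restriction that can be read off from the definitions. For a certain integer $N_0$, the Hausdorff dimensions $\ge N_0$ of computable self-affine sets are exactly the lower limits $\ge N_0$ of computable sequences. The packing dimensions $>2$ are exactly the upper limits $>2$ of computable sequences. Both statements hold already for strongly separated diagonal systems. Thus the dimension can have the binary digits of $\Omega$, and it can be noncomputable even with an oracle for the halting problem. These results are in the spirit of the description of the entropies of multidimensional shifts of finite type by Hochman and Meyerovitch \cite{HM}, of the noncomputable Julia sets with computable parameter of Braverman and Yampolsky \cite{BY}, and of the description of the irrationality exponents of computable numbers in \cite{BBS}.

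The construction starts from two earlier ideas. Banaji \cite{B} recently found a self-affine set with no box dimension. He used digits $a+tb$ with a Liouville number $t$ in one coordinate, and an additional coordinate to obtain strong separation. We use both devices. When $t$ is typical, a surplus of digits becomes visible at later scales, whereas it is lost when $t$ is very close to a fraction with a small denominator. Das and Simmons \cite{DS} discovered that letter frequencies which oscillate in logarithmic time can give a larger Hausdorff dimension than any fixed frequencies. We use a simple example of this kind to make the loss affect the Hausdorff dimension.

The main task is to obtain a prescribed value, although we have no formula for the dimension of our sets. We adjust the length of a run of zeros in one parameter until a finite range of scales has the required exponent. We then have to join measures which are optimal on different ranges of scales, without loss. This is done by taking a product of many copies of the system and changing the copies a few at a time. For this reason $N_0$ is large, and we do not estimate it.

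Section 2 fixes the terminology. Section 3 states the classification and reduces it to two constructions. Section 4 gives the consequences for $\Omega^D$ and lists what remains open. The constructions are carried out in the Appendix.

\section{Preliminary definitions}

We write $\dim_H$, $\dim_P$ and $\overline{\dim}_B$ for Hausdorff, packing and upper box-counting dimension, and we refer to \cite{F} for their basic properties. A \emph{self-affine set} is the non-empty compact set $F\subset\R^N$ with $F=\bigcup_iS_i(F)$, for finitely many invertible affine contractions $S_i$. It is \emph{strongly separated} if the sets $S_i(F)$ are disjoint. It is \emph{computable} if all coefficients of the $S_i$ are computable real numbers. Every non-empty relatively open subset of $F$ contains a bi-Lipschitz copy of $F$, so that $\dim_PF=\overline{\dim}_BF$.

\begin{definition}
A real number is \emph{liminf-computable} if it is the lower limit of a computable sequence of rationals. It is \emph{limsup-computable} if it is the upper limit of such a sequence.
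\end{definition}

By \cite{ZW}, $D$ is liminf-computable if and only if $\{q\in\Q\mid q<D\}$ is a $\Sigma^0_2$ set, that is, recursively enumerable (r.e.) relative to the halting problem. Symmetrically, $D$ is limsup-computable if and only if $\{q\in\Q\mid q>D\}$ is $\Sigma^0_2$.

Let $U$ be an optimal prefix-free computer. For computable $D\in(0,1]$ put
\[
\Omega^D=\sum_{U(p)\text{ halts}}2^{-\abs p/D},\qquad \Omega=\Omega^1 .
\]
The program-size complexity of the first $n$ bits of $\Omega^D$ lies between $Dn-O(1)$ and $Dn+o(n)$ \cite[Theorem 3.2]{T}. In the terminology of \cite{T}, $\Omega^D$ is weakly Chaitin $D$-random and $D$-compressible.

\section{Dimensions of computable self-affine sets}

\begin{proposition}\label{nec}
If $F$ is a computable self-affine set, then $\dim_HF$ is liminf-computable and $\dim_PF$ is limsup-computable.
\end{proposition}

\begin{proof}
From $n$ one can compute a finite set within Hausdorff distance $2^{-n}$ of $F$. This gives the covering numbers of $F$ up to a bounded factor, which proves the second claim. It also shows that the finite covers of $F$ by open rational cubes form an r.e.\ set. For a rational $q\ge0$, we have $q<\dim_HF$ if and only if there are rationals $q'>q$ and $\eta>0$ such that no such cover $\{U_i\}$ has $\sum\abs{U_i}^{q'}<\eta$. This condition is $\Sigma^0_2$.
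\end{proof}

In the next two theorems, a \emph{family} is a strongly separated system whose linear parts are fixed diagonal rational matrices and whose translations are affine functions, with rational coefficients, of a parameter $t$. Its attractor is denoted by $F_t$.

\begin{theorem}\label{haus}
There are a family and numbers $D_0<D_1$ such that every liminf-computable $D\in(D_0,D_1)$ equals $\dim_HF_t$ for some computable parameter $t$.
\end{theorem}

\begin{theorem}\label{pack}
For each rational $\beta\in(0,1/4]$ there is a family in $\R^5$ such that every limsup-computable $D\in(2+4\beta/3,\,2+3\beta/2)$ equals $\dim_PF_t$ for some computable parameter $t$.
\end{theorem}

Theorem \ref{pack} is proved in Appendix \ref{apack}, and Theorem \ref{haus} in Appendices \ref{aprof}--\ref{aext}. They lead to our main result.

\begin{theorem}\label{main}
There is an integer $N_0$ for which the following hold.
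\begin{enumerate}
\item[(a)] A real number $D\ge N_0$ is the Hausdorff dimension of a computable self-affine set if and only if $D$ is liminf-computable.
\item[(b)] A real number $D>2$ is the packing dimension of a computable self-affine set if and only if $D$ is limsup-computable. If $D<3$, the set can be taken in $\R^6$.
\end{enumerate}
In both cases the set can be taken strongly separated, with diagonal rational linear parts.
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{nec}. For integers $0<i<j$, the maps $y\mapsto(y+2x)2^{-j}$ with $x=0,\dots,2^i-1$ generate a strongly separated Cantor set whose Hausdorff and box dimensions equal $i/j$. Taking the product with this set preserves all the stated properties and adds $i/j$ to $\dim_H$ and to $\overline{\dim}_B$. Thus any positive rational can be added to the dimensions, and a rational less than $1$ costs one coordinate. For (a), take $N_0\ge D_1$ and subtract from $D$ a rational which brings it into $(D_0,D_1)$. For (b), choose $\beta$ with $2+3\beta/2<D$ and argue in the same way.
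\end{proof}

\section{Halting self-affine sets}

\begin{corollary}
For each computable $D\in(0,1]$ there are strongly separated computable self-affine sets $F$ and $F'$, with $F'\subset\R^6$, such that
\[
\dim_HF=N_0+\Omega^D,\qquad \dim_PF'=2+\Omega^D .
\]
These dimensions are weakly Chaitin $D$-random and $D$-compressible.
\end{corollary}

\begin{proof}
The number $\Omega^D\in(0,1)$ is the limit of a computable sequence of rationals.
\end{proof}

\begin{corollary}
There is a strongly separated computable self-affine set whose Hausdorff dimension is not computable relative to the halting problem, and is not the packing dimension of any computable self-affine set.
\end{corollary}

\begin{proof}
Let $\Omega'$ be the halting probability of an optimal computer with an oracle for the halting problem. It is liminf-computable and is not computable relative to that oracle. Hence it is not limsup-computable. Apply Theorem \ref{main} to $N_0+\Omega'$, and use Proposition \ref{nec}.
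\end{proof}

\begin{remark}
For a computable self-affine set, the lower algorithmic dimension of \cite{T} equals $\dim_H$, by the correspondence principle for effectively closed sets \cite{H}. The upper algorithmic dimension is at least $\dim_P$ by \cite{AHLM} and at most $\overline{\dim}_B$ by \cite[Corollary A.7 and Theorem A.9]{T}. So Theorem \ref{main} also describes the values of these two algorithmic dimensions, in the same ranges.
\end{remark}

\begin{remark}
We do not know the least possible thresholds in Theorem \ref{main}. Our parameters are limits of rapidly improving rational approximations, and the proof says nothing about systems with rational coefficients. The question of \cite{JK} is therefore not settled here.
\end{remark}

\appendix
\section{Appendix}

\subsection{Sums of digits}

Throughout, $B$ is a large power of $2$ and logarithms are to base $B$. Implied constants may depend on $B$ and on the system under consideration. An \emph{$m$-digit number} is a multiple of $B^{-m}$ in $[0,1)$, and a \emph{$B$-adic interval} is $[\tau,\tau+B^{-m}]$ for such a number $\tau$. For a measure $\lambda$ we write $\lambda^2=\lambda\times\lambda$, and $\Delta$ denotes the difference between the two samples.

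\begin{proposition}\label{conc}
(a) For a finite measure $\lambda$ on $\R$, and $\delta>0$, $\theta\ge1$, $z\in\R$,
\[
\lambda^2\{\abs{\Delta X-z}\le\theta\delta\}\le5\theta\,\lambda^2\{\abs{\Delta X}<\delta\}.
\]
(b) Let $\lambda$ be a finite measure on $[0,1]^2$, let $n\ge1$, and put $c(\tau)=\lambda^2\{\abs{\Delta X+\tau\Delta Y}<3B^{-n}\}$. Then $c(\tau)\le10c(\tau')$ whenever $\abs{\tau-\tau'}\le B^{-n}$. Moreover, for any interval $I\subset[0,1]$ and any $\tau_1\in I$, the mean of $c$ over $I$ is at most $O(n)\,c(\tau_1)$.
\end{proposition}

\begin{proof}
(a) Let $m_i$ be the mass of $[i\delta,(i+1)\delta)$. The left side is bounded by at most $2\theta+3$ sums of the form $\sum_im_im_{i+j}$, and each of these is at most $\sum_im_i^2$.

(b) The first claim follows from (a). For the second, put $\delta=3B^{-n}$ and consider the pairs with $B^{-i-1}<\abs{\Delta Y}\le B^{-i}$, where $0\le i<n$. If such a pair is counted for some $\tau\in I$, then $\abs{\Delta X+\tau_1\Delta Y}\le\delta+\abs IB^{-i}$. By (a), these pairs have mass at most $5(1+\abs IB^{-i}/\delta)c(\tau_1)$. Each is counted for a fraction at most $\min(1,2\delta B^{i+1}/\abs I)$ of $I$. So they contribute at most $5(1+2B)c(\tau_1)$ to the mean. The pairs with $\abs{\Delta Y}\le B^{-n}$ contribute at most $10c(\tau_1)$.
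\end{proof}

A \emph{load} is a rational $\rho\in[1/2,3/2]$. We always choose $B$ so that the finitely many positive rational powers of $B$ in use are integers. A \emph{digit of load $\rho$} is one of the $B^\rho$ integer pairs $(a,b)$ with
\[
0\le a<B^{\min(\rho,1)},\qquad 0\le b<B^{\max(\rho-1,0)}.
\]
Given loads $\rho_i$, digits $(a_i,b_i)$ of these loads, $\tau\in[0,1]$ and integers $0\le x\le y$, put
\begin{gather*}
S_\tau(x,y)=\sum_{x<i\le y}(a_i+\tau b_i)B^{-i},\qquad P(x,y)=\sum_{x<i\le y}\rho_i,\\
Q(x,y)=\min_{x\le z\le y}\bigl(P(x,z)+y-z\bigr).
\end{gather*}
Note that $0\le S_\tau(x,y)<2B^{-x}$. For $x\le y\le z$ the definition gives
\begin{equation}\label{Q}
Q(x,y)\le\min(y-x,P(x,y)),\quad Q(x,y)+Q(y,z)\le Q(x,z)\le P(x,y)+Q(y,z).
\end{equation}
Let $c_\tau(x,y)$ be the probability that $\abs{\Delta S_\tau(x,y)}<3B^{-y}$ when all digits are independent and uniform. Part (b) below is the usual transversality estimate \cite{K}.

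\begin{proposition}\label{dig}
\begin{enumerate}
\item[(a)] The values of $S_\tau(x,y)$ lie in $2B^{Q(x,y)}$ intervals of length $B^{-y}$. If $\tau$ is an $m$-digit number, there are at most $2B^{Q(x,y)+m}$ values.
\item[(b)] The mean of $c_\tau(x,y)$ over an interval of length $B^{-m}$ in $[0,1]$ is at most $O(y+1)B^{m-Q(x,y)}$.
\item[(c)] $c_\tau(x,z)\le50\,c_\tau(x,y)c_\tau(y,z)$ for $x\le y\le z$.
\item[(d)] $c_\tau(x,y)\le10\,c_{\tau'}(x,y)$ if $\abs{\tau-\tau'}\le B^{x-y}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix the digits up to a minimizing $z$. The remaining sum lies in $[0,2B^{-z})$. In the second case it is a multiple of $B^{-y-m}$.

(b) Write $S_\tau=X+\tau Y$ and $Z=\max(\abs{\Delta X},\abs{\Delta Y})$. The set of $\tau\in[0,1]$ with $\abs{\Delta S_\tau}<3B^{-y}$ has length at most $\min(1,12B^{-y}/Z)$. For $x\le z\le y$, the probability of $Z\le B^{-z}$ is at most $9B^{-P(x,z)}$, since one sample then leaves at most nine choices for the digits up to $z$ of the other. Summing over $z$ bounds the integral over $[0,1]$ by $O(y+1)B^{-Q(x,y)}$.

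(c) The event on the left implies $\abs{\Delta S_\tau(x,y)}\le5B^{-y}$. Apply Proposition \ref{conc}(a) to this event, and then, given the digits up to $y$, to $S_\tau(y,z)$.

(d) This follows from Proposition \ref{conc}(a), since $0\le Y\le B^{-x}$.
\end{proof}

\subsection{The proof of Theorem \ref{pack}}\label{apack}

The system is a two-parameter variant of that in \cite{B}. A letter has type $1$ or $2$. It carries two digits $(a,b)$ and $(a',b')$, of load $3/2$ for type $1$ and of load $1/2$ for type $2$. It also carries nonnegative integers $z,z'$, with $z=0$ and $z'<B^{2\beta}$ for type $1$, and $z<B^\beta$ and $z'=0$ for type $2$. There are at most $B^4$ letters, which we number from $0$. For $t\in[0,1]^2$ and a large integer $E$, the letter numbered $\iota$ acts by
\[
y\mapsto\Bigl(\frac{y_1+a+t_1b}{B},\frac{y_2+a'+t_2b'}{B},\frac{y_3+z}{B},\frac{y_4+z'}{B^2},\frac{y_5+2\iota}{B^E}\Bigr).
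\]
The last coordinate gives strong separation. Count the mesh cubes of side $B^{-n}$ which contain an image of $0$ under $n$ of these maps, and write this number as $B^{nR_t(n)}$. Then $\dim_PF_t=\limsup_nR_t(n)$, and $R_t(n)$ is computable for rational $t$. There is a constant $C$ such that
\begin{equation}\label{P1}
\abs{R_t(n)-R_{t'}(n)}\le C/n\quad\text{if }\abs{t-t'}_\infty\le2B^{-n}.
\end{equation}

Let $n$ be even. Fix a sequence of $n$ types, and let $x$ and $y$ be the frequencies of type $1$ in its first and second half. The third and fourth coordinates meet about $B^{\beta n(1+(x-y)/2)}$ squares. If $t_1$ or $t_2$ is an $m$-digit number, then Proposition \ref{dig}(a), applied to the two halves, shows that the first two coordinates meet $O(B^{2n-n\max(0,1/2-y)/2+2m})$ squares. The total exponent is at most $(2+5\beta/4)n+2m+O(1)$. The choice of types and the fifth coordinate add at most $n\log2+4n/E+O(1)$. Take $B$ and $E$ large. Then there is an integer $\Lambda\ge2$ such that, for $m\ge1$ and all $n\ge\Lambda m$,
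\begin{equation}\label{P2}
R_t(n)\le2+4\beta/3\quad\text{if $t_1$ or $t_2$ is an $m$-digit number.}
\end{equation}
On the other hand, for $x=1$ and $y=0$ we have $Q(0,n)=n$. Let $u<2+3\beta/2$. By Proposition \ref{dig}(b), Cauchy--Schwarz and \eqref{P1}, each square of parameters contains, for all large even $n$, a pair $t'$ of $n$-digit numbers with $R_{t'}(n)>u$.

Write $D=\limsup u_i$, with a computable sequence of rationals $u_i$ in the given interval. Start with $t^0=(0,0)$ and $m_0=1$. At stage $i$ put $M_i=\Lambda m_{i-1}$. Search for $m_i>M_i$ and a pair $t^i$ of $m_i$-digit numbers in $t^{i-1}+[0,B^{-M_i}]^2$ such that
\[
\Bigl|\max_{M_i\le n\le\Lambda m_i}R_{t^i}(n)-u_i\Bigr|<2C/M_i .
\]
To see that the search succeeds, choose $n^*\ge M_i$ and a pair $t'$ of $n^*$-digit numbers in this square with $R_{t'}(n^*)>u_i$. Put $m_i=\Lambda n^*$. Keep the second parameter equal to $t'_2$, and move the first from $t_1^{i-1}$ to $t'_1$ in steps of $B^{-m_i}$. By \eqref{P2}, the maximum over $M_i\le n\le m_i$ starts below $u_i$. It ends above $u_i$, and by \eqref{P1} each step changes it by at most $C/M_i$. The scales $n\ge m_i$ stay below $u_i$ throughout, by \eqref{P2} applied to $t_2'$.

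The limit $t$ is computable and lies within $2B^{-M_{i+1}}$ of $t^i$. By \eqref{P1}, $\limsup_nR_t(n)=D$. \qed

\subsection{Profiles}\label{aprof}

A \emph{profile} is a map $\gamma\colon[0,\infty)\to[0,\infty)^3$ whose coordinates are nondecreasing and have sum $x$ at time $x$. Profiles form a compact space $\G$ under locally uniform convergence. Put $\gamma^{[n]}(x)=\gamma(nx)/n$ for $n>0$, and let $\|\cdot\|$ be the supremum norm on $[0,1]$. A sequence over $\{1,2,3\}$ has a profile, obtained by counting symbols and interpolating linearly. Every profile is within bounded distance of the profile of a sequence: always choose the symbol whose count lags most.

For $h,c\in\{1,2,3\}$, read modulo $3$, put
\[
(\alpha_h(c),\beta_h(c))=(112,56),\ (56,0),\ (1,0)\quad\text{for }c=h,\ h-1,\ h-2\text{ respectively}.
\]
Regard $\alpha_h$ and $\beta_h$ as vectors. Define $x_h\le1$ by $\alpha_h\cdot\gamma(x_h)=1$, and put
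\[
V(\gamma)=\sum_h\beta_h\cdot\gamma(x_h)\in[0,3/2].
\]
The function $V$ is Lipschitz for $\|\cdot\|$. The next proposition is an instance of the phenomenon found in \cite{DS}.

\begin{proposition}\label{gap}
If $\gamma$ is linear on $[0,1]$, then $V(\gamma)\le1$. There is a profile $\gamma$ with $V(\gamma^{[n]})\ge34/33$ for all $n>0$.
\end{proposition}

\begin{proof}
Let $\gamma(x)=x\,(z_1,z_2,z_3)$. By continuity we may assume that all $z_h>0$. Then
\[
V\le\sum_h\frac{z_h}{2z_h+z_{h-1}}=\frac32-\frac12\sum_h\frac{z_{h-1}^2}{z_{h-1}^2+2z_hz_{h-1}}\le1
\]
by Cauchy--Schwarz.

For the second claim, use the symbol $-m$ modulo $3$ during the time $[2^m,2^{m+1}]$, for each $m\in\Z$. First replace the rate $\alpha_h(h-2)=1$ by $0$, and call $\alpha_h\cdot\gamma(x)$ the depth of $h$ at time $x$. The depths which $h$ passes while the symbol is not $h$ form the intervals $56\cdot2^m[9/7,16/7]$, with $m$ in one residue class modulo $3$. For the three values of $h$ together, $m$ runs through $\Z$. These intervals are disjoint and fill at most $7/8$ of any $[0,n]$. Since $\beta_h(h)=\alpha_h(h)/2$, the modified value of $V$ is at least $(3-7/8)/2=17/16$ at every scale. The modified depth at time $x$ is at least $32x$, as one checks at the times $2^m$. Restoring the rate $1$ therefore multiplies depths by at most $33/32$, and $(32/33)(17/16)=34/33$.
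\end{proof}

For a vector $\rho$ of three loads and a power $q$ of $2$, put
\[
Q_\rho(\gamma)=\min_{0\le x\le1}(\rho\cdot\gamma(x)+1-x),\qquad
R^q_\rho(\gamma)=\sum_{i=1}^q\min\Bigl(\frac1q,\ \rho\cdot\bigl(\gamma(\tfrac iq)-\gamma(\tfrac{i-1}q)\bigr)\Bigr).
\]
These are Lipschitz functions bounded by $1$. As $q$ grows, $R^q_\rho$ decreases to
\[
R^\infty_\rho(\gamma)=\int_0^1\min(1,\rho\cdot\gamma'(x))\,dx\le Q_\rho(\gamma).
\]

\begin{proposition}\label{loss}
There are load vectors $\rho_1,\dots,\rho_r$ with entries within $1/(2000r)$ of $1$, and constants $\sigma>0$ and $q_0$, such that
\[
\sum_{l=1}^r\bigl(Q_{\rho_l}-R^q_{\rho_l}\bigr)(\gamma)\ge100\sigma\,(V(\gamma)-1.01)\qquad(\gamma\in\G,\ q_0\le q\le\infty).
\]
\end{proposition}

\begin{proof}
Suppose that $V(\gamma)\ge1.01$. Then $\gamma$ is not linear on $[0,1]$. Hence there are $z\in\Z^3$ and $x\in(0,1)$ such that $Z=z\cdot\gamma$ satisfies $Z(x)>0$ and $Z(x)>Z(1)$. Let $\rho=(1,1,1)+\delta z$ with $\delta>0$ small, and let $x^*$ minimize $Z$ on $[0,1]$. Then
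\[
Q_\rho-R^\infty_\rho=\delta\Bigl(\int_0^{x^*}\max(Z',0)+\int_{x^*}^1\max(-Z',0)\Bigr)>0 .
\]
The expression in parentheses does not depend on $\delta$ and is lower semicontinuous in $\gamma$. By compactness, finitely many vectors $z$ serve for all $\gamma$ with $V\ge1.01$, and the sum of their expressions has a positive minimum there. Choose a small rational $\delta$, and then a small $\sigma$. The required inequality now holds strictly on all of $\G$ for $q=\infty$. By monotonicity and compactness it holds for all large $q$.
\end{proof}

We now take $k$ copies, with $k\ge1000$ and $\sigma k\ge40$. Put $G=2kr$. To each $g\in\{1,\dots,G\}$ assign a copy $i(g)$ and a load vector $\rho(g)$, so that each pair $(i,\rho_l)$ occurs once with $g\le G/2$ and once with $g>G/2$. For $\gamma\in\G^k$ and $0\le p\le G$ put
\begin{gather*}
\Phi^q_p(\gamma)=\sum_{i=1}^kV(\gamma_i)+\sum_{g\le p}R^q_{\rho(g)}(\gamma_{i(g)})+\sum_{g>p}Q_{\rho(g)}(\gamma_{i(g)}),\\
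d_p=\sup_\gamma\inf_{n>0}\Phi^\infty_p(\gamma^{[n]}).
\end{gather*}
Write $\Phi=\Phi_0^q$, which does not depend on $q$. A \emph{type} is an element of $\{1,2,3\}^k$. For a sequence $w$ of types with profile $\gamma\in\G^k$, we write $\Phi^q_p(w,n)$ for $\Phi^q_p(\gamma^{[n]})$.

\begin{proposition}[switching]\label{switch}
If $k$ is large, there is an integer $\Lambda$ with the following property. For any type sequences $w,w'$ and any integer $T\ge1$, some $w''$ agrees with $w$ up to time $T$, agrees with $w'$ after time $\Lambda T$, and satisfies
\[
\Phi(w'',n)+\frac{\sigma k}2\ge
\begin{cases}
\min(\Phi(w,n),\Phi(w',n))&(T\le n\le\Lambda T),\\
\Phi(w',n)&(n\ge\Lambda T).
\end{cases}
\]
\end{proposition}

\begin{proof}
We have $\Phi(\gamma)=\sum_i\varphi(\gamma_i)$, where $\varphi$ is bounded, Lipschitz and independent of $k$. In this proof the implied constants depend only on $\varphi$. Take a large integer $L$ and put $\Lambda=L^L$. Let $\gamma,\gamma'$ be the profiles of $w,w'$. The functions
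\[
\psi_i(x)=\varphi({\gamma_i'}^{[xT]})-\varphi(\gamma_i^{[xT]})\qquad(1\le x\le\Lambda)
\]
lie in a compact subset of $C[1,\Lambda]$ which does not depend on $k,w,w',T$. Divide this subset into $m$ classes of diameter at most $1/L$, and assume $k\ge mL^2$. Distribute the copies belonging to each class as evenly as possible among $L$ groups, numbered $0,\dots,L-1$. Each group has $O(k/L)$ members. The sum of the $\psi_i$ over the first $j$ groups is $(j/L)\sum_i\psi_i+O(k/L)$.

Let group $j$ change from $w$ to $w'$ at time $L^jT$. Suppose that $L^jT\le n\le L^{j+1}T$. The groups before $j$ changed by time $n/L$, and the groups after $j$ have not changed yet. Hence
\[
\Phi(w'',n)=(1-j/L)\,\Phi(w,n)+(j/L)\,\Phi(w',n)+O(k/L).
\]
For $n\ge\Lambda T$ the same holds with $j=L$. It remains to choose $L$ large in terms of $\varphi$ and $\sigma$.
\end{proof}

Fix such a $k$. The $G$ terms of $\Phi_p^q$ which involve loads have a sum between $G-k/1000$ and $G$. So Proposition \ref{gap} gives $d_G\ge1.029k+G$, and $\Phi^q_p(\gamma)\ge d_G-3$ implies $\sum_iV(\gamma_i)\ge1.02k$. Proposition \ref{loss} now shows that, for $p\in\{G/2,G\}$ and $q\ge q_0$,
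\begin{equation}\label{boost}
\Phi^q_p(\gamma)\ge d_G-3\quad\Longrightarrow\quad\Phi^q_{p-G/2}(\gamma)\ge\Phi^q_p(\gamma)+\sigma k .
\end{equation}
In particular $d_{G/2}\ge d_G+\sigma k$ and $d_0\ge d_{G/2}+\sigma k$. Also $0\le d_{p-1}-d_p\le1$ for all $p$. \emph{From now on we fix $p>G/2$ with $d_{p-1}>d_p$, and we write $d=d_p$.}

\begin{proposition}\label{star}
There is a computable type sequence $w^*$ with $\Phi(w^*,n)\ge d+\sigma k-1$ for all large $n$.
\end{proposition}

\begin{proof}
Take $\gamma$ with $\Phi(\gamma^{[n]})>d_0-1/4$ for all $n$, and let $\eps>0$. By compactness, after rescaling $\gamma$ we have $\|\gamma^{[L]}-\gamma\|<\eps$ for some integer $L\ge2$. Let $\tilde\gamma$ satisfy $\tilde\gamma^{[L]}=\tilde\gamma$ and have the same increments as $\gamma$ on $[1,L]$. Then $\|\tilde\gamma-\gamma\|\le\|\tilde\gamma-\gamma\|/L+\eps$, so $\|\tilde\gamma^{[n]}-\gamma^{[n]}\|\le2\eps$ for $1\le n\le L$. For small $\eps$ this gives $\Phi(\tilde\gamma^{[n]})>d_0-1/2$ for all $n>0$. Approximate the increments on $[1,L]$ by rational piecewise linear ones, and let $w^*$ follow the resulting profile within bounded distance.
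\end{proof}

\subsection{The family for Theorem \ref{haus}}

A \emph{letter} consists of a type $c=(c_1,\dots,c_k)$, an integer $0\le z_{ih}<B^{\beta_h(c_i)}$ for each $i\le k$ and $h\le3$, and a digit $(a_g,b_g)$ for each $g\le G$. The load of the $g$th digit is the entry of $\rho(g)$ indexed by $c_{i(g)}$. Number the types and the letters from $0$. For $t\in[0,1]^G$, a letter with number $\iota$ and type number $\iota'$ acts on the $3k+G+2$ coordinates by
\[
y\mapsto\frac{y+2z_{ih}}{B^{\alpha_h(c_i)}},\qquad
y\mapsto\frac{y+a_g+t_gb_g}{B},\qquad
y\mapsto\frac{y+2\iota'}{B},\qquad
y\mapsto\frac{y+2\iota}{B^E}.
\]
Choose the integer $E\ge112$ and the base $B$ so large that $B$ exceeds twice the number of types, $B^E$ exceeds twice the number of letters, and
\[
\kappa:=k\log3+2G/E\le(d_{p-1}-d)/2 .
\]
The last coordinate gives strong separation. We shall prove Theorem \ref{haus} with
\[
D_0=d+\kappa,\qquad D_1=d_{p-1}.
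\]

Let $\pi_t(\omega)\in F_t$ be the point coded by a sequence $\omega$ of letters. A type sequence determines loads for each $g$, and hence quantities $P_g$ and $Q_g$ as in \eqref{Q}. At the scale $n$ we always write $e=\lfloor n/E\rfloor$. Let $T_{ih}$ be the last time at which the sum of the exponents $\alpha_h(c_i)$ is at most $n$, so that $e\le T_{ih}\le n$. Write $\omega\sim_{t,n}\omega'$ if
\begin{itemize}
\item the first $e$ letters agree and the first $n$ types agree,
\item each $z_{ih}$ agrees up to time $T_{ih}$, and
\item $\abs{\Delta S_{t_g}(0,n)}<3B^{-n}$ for the $g$th digits, for every $g$.
\end{itemize}
This relation depends only on the first $n$ letters. Because of the factors $2$ in the maps, it holds whenever $\abs{\pi_t(\omega)-\pi_t(\omega')}<B^{-n}$.

The \emph{core} of a letter is its type together with its $p$th digit. For sequences of cores write $\xi\approx_{\tau,n}\xi'$ if the first $e$ cores agree, the first $n$ types agree, and $\abs{\Delta S_\tau(0,n)}<3B^{-n}$. Counting cells and applying Cauchy--Schwarz shows that every probability measure $\nu$ satisfies
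\begin{equation}\label{two}
\nu^2\{\approx_{\tau,n}\}\ge\tfrac12B^{-(1+\kappa)n}\ge B^{-2n}\qquad(n\ge1).
\end{equation}

For the coordinates outside the core we have explicit estimates. Cut $(x,y]$ at the multiples of $\ell$, and let $Q^\ell_g(x,y)$ be the sum of $Q_g$ over the pieces. Let $V(w,n)$ be the logarithm of the number of choices for all the $z_{ih}$ up to the times $T_{ih}$. It equals $n\sum_iV(\gamma_i^{[n]})+O(1)$, where $\gamma$ is the profile of $w$. Put
\[
f_\ell(w,n)=V(w,n)+\sum_{g\ne p}P_g(0,e)+\sum_{g<p}Q^\ell_g(e,n)+\sum_{g>p}Q_g(e,n).
\]
By \eqref{Q}, $f_{\ell}\le f_{\ell'}$ when $\ell$ divides $\ell'$. Also $Q^\ell_g(e,n)\le Q_g(0,n)$ and $Q_g^\ell(e,n)\le nR^q_{\rho(g)}(\gamma^{[n]}_{i(g)})+O(q\ell)$, since at most $q$ pieces contain a point of the $q$-fold subdivision of $[0,n]$ in their interior. Hence, for $p'<p$,
\begin{equation}\label{fup}
f_\ell(w,n)+P_p(0,e)+Q_p(0,n)\le n\Phi^q_{p'}(w,n)+2Gn/E+O(q\ell).
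\end{equation}

\begin{proposition}\label{margin}
Let $\mu$ be a probability measure on sequences of letters. Suppose that, given the first $L$ letters and all cores, the remaining digits and integers $z_{ih}$ are independent and uniform. Let $t_p$ be arbitrary, and average each other $t_g$ over an interval of length at least $B^{-M}$. Then, for $n\ge E(L+1)$,
\[
\mean_t\mu^2\{\sim_{t,n}\}\le B^{n+O(L+M+\log n)}\max_wB^{-n\Phi(w,n)},
\]
where $w$ ranges over the type sequences in the support of $\mu$.
\end{proposition}

\begin{proof}
Condition on the first $L$ letters and the cores of both samples. We may assume that the first $L$ letters and the first $n$ types agree. The $z_{ih}$ contribute the factor $B^{-V(w,n)+O(L)}$. Each $g\ne p$ contributes $B^{-P_g(L,e)}c_{t_g}(e,n)$. By Proposition \ref{dig}(b) and \eqref{Q}, the mean of this is at most $B^{-Q_g(0,n)+O(L+M+\log n)}$. The omitted term $Q_p(0,n)$ is at most $n$.
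\end{proof}

\subsection{The proof of Theorem \ref{haus}}

Put $d^*=\lceil d\rceil+1$, so that $D_1\le d^*\le d+2$.

\begin{definition}
A \emph{condition} is a triple $(J,\mu,s)$ of the following kind.
\begin{enumerate}
\item[(a)] $J\subset[0,1]^G$ is a product of $B$-adic intervals.
\item[(b)] For some $L$, the first $L$ letters have a rational distribution under $\mu$. Independently of them, the later letters have the types given by $w^*$, and all their other entries are independent and uniform.
\item[(c)] $s$ is a sequence of rationals with $s(n)\le d^*$ for all $n$, and $s(n)=d^*$ for all large $n$.
\item[(d)] The \emph{energy} $\sum_{n\ge1}B^{s(n)n}\mu^2\{\sim_{t,n}\}$ has mean less than $1$ over $t\in J$.
\end{enumerate}
\end{definition}

A condition is a finite object. Suppose that the sides of $J$ have length at least $B^{-M}$. By Propositions \ref{star} and \ref{margin}, the $n$th term of the energy has mean at most $B^{-n}$ for $n\ge C(L+M+1)$, where $C$ is a fixed constant. Each term has a computable mean. Thus the mean energy is computable, and the conditions form an r.e.\ set. This set is non-empty, since the first values of $s$ can be made very negative.

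\begin{proposition}[extension]\label{ext}
Let $(J,\mu,s)$ be a condition, let $u\in(D_0,D_1)$ and $\eps>0$ be rational, and let $L_0\in\N$. Then there is a condition $(J',\mu',s')$ such that
\begin{enumerate}
\item[(a)] $J'\subset J$ and $\abs{J'}<\eps$;
\item[(b)] $s'(n)=s(n)$ for $n\le L_0$, and $s'(n)\ge\min(s(n),u-\eps)$ for all $n$;
\item[(c)] some finite family of open rational cubes $U_j$ with $\sum\abs{U_j}^{u+\eps}<\eps$ covers $F_t$ for all $t\in J'$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix \ref{aext}.

\begin{proof}[Proof of Theorem \ref{haus}]
Write $D=\liminf u_i$, with a computable sequence of rationals $u_i\in(D_0,D_1)$. The conclusions of Proposition \ref{ext} are r.e., so an extension can be found by search. Construct conditions $(J_i,\mu_i,s_i)$ using $u=u_i$ and $\eps=2^{-i}$. At stage $i$ take $L_0$ larger than $i$ and larger than every $n$ with $s_{i-1}(n)\ne d^*$. The boxes $J_i$ shrink to a computable point $t$. By (c), $\dim_HF_t\le D$.

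The sequences $s_i$ converge pointwise to a sequence $s$, and $\liminf s(n)\ge D$ by (b). Choose $t^i\in J_i$ at which the energy of $(\mu_i,s_i)$ is less than $1$, and let $\mu$ be a weak limit point of the $\mu_i$. The relation $\sim_{t,n}$ depends on finitely many letters and is an open condition on $t$. Fatou's lemma therefore gives
\[
\sum_nB^{s(n)n}\,\mu^2\{\abs{\Delta\pi_t}<B^{-n}\}\le1 .
\]
Hence $\int\abs{\Delta\pi_t}^{-D'}d\mu^2<\infty$ for $0<D'<D$. The potential-theoretic method \cite[Chapter 4]{F} yields $\dim_HF_t\ge D$.
\end{proof}

\subsection{The proof of Proposition \ref{ext}}\label{aext}

We may assume that $\eps$ is a small power of $1/2$, and it suffices to obtain (b) and (c) with $u\mp6\eps$ in place of $u\mp\eps$. We use a large power of two $K$, depending on $u$ and $\eps$, and a power of two $n_0$ which tends to infinity after all other choices have been made. The notation $o(\cdot)$ refers to this limit. The constants in terms $O(1/K)$ and $O(n/K)$ do not depend on $K$.

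\medskip\noindent\emph{Step 1: the old scales.}
Let $L$ be as in the definition of the given condition. Choose $\theta>0$ such that its mean energy is less than $1-3\theta$. Take $L_1\ge\max(L,L_0)$ large in terms of the condition and $\theta$; in particular $\sum_{n>L_1}B^{-n}<\theta$. The sum of the first $L_1$ terms of the energy is a step function of $t$, constant on the open cells of a finite grid. Hence there is a $B$-adic interval $I\subset J_p$ such that this sum is independent of $t_p\in I$ and has mean less than $1-3\theta$ over the other parameters.

\medskip\noindent\emph{Step 2: the length of a run of zeros.}
For $1\le j\le j_*$, where $j_*$ is chosen below, put
\[
W_j=\N\cap[K^{-4j}n_0,K^{4j}n_0],\qquad\ell_j=K^{-4j-1}n_0 .
\]
For a probability measure $\nu$ on sequences of cores, put
\[
C_j(\nu,\tau,n)=\int_{\xi\approx_{\tau,n}\xi'}B^{-f_{\ell_j}(w,n)}\,d\nu^2,
\]
where $w$ is the type sequence of $\xi$. Given an $n_0$-digit number $\tau_0$ and $M\ge n_0$, put $I_M=[\tau_0,\tau_0+B^{-M}]$ and
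\[
A(j,M)=\sup_\nu\min_{n\in W_j}\Bigl(-\frac1n\log\mean_{\tau\in I_M}C_j(\nu,\tau,n)\Bigr).
\]
This quantity is nonincreasing in $j$. By \eqref{two} it lies between $0$ and a constant depending only on the system. We need three further facts.

\smallskip
(i) \emph{We can choose $\tau_0$ with $I_{n_0}\subset I$ so that $A(j,n_0)>u$ for all $j\le j_*$.}

Since $u<d_{p-1}$, there are $u'>u$ and $\gamma$ with $\Phi^\infty_{p-1}(\gamma^{[n]})\ge u'$ for all $n$. Let $w$ follow $\gamma$ within bounded distance. Let $\nu$ have the types $w$ and independent uniform $p$th digits. On any piece $(x,y]$ we have
\[
Q_g(x,y)\ge\int_x^y\min(1,\rho(g)\cdot\gamma'_{i(g)})-O(1).
\]
For $n\in W_{j_*}$ the number of pieces is bounded as $n_0\to\infty$. Together with \eqref{Q}, this gives
\[
f_{\ell_{j_*}}(w,n)+P_p(0,e)+Q_p(e,n)\ge u'n-o(n).
\]
By Proposition \ref{dig}(b), the mean of $C_{j_*}$ over $I$ is at most $B^{-u'n+o(n)}$. There are only $O(n_0)$ scales. By Markov's inequality, a bound of the same form holds for all of them on one of the intervals $I_{n_0}\subset I$.

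\smallskip
(ii) \emph{There is an integer $\Lambda_1$, depending only on $u$, such that $A(j,\Lambda_1n_0)<u$ for all $j$, provided that $K\ge\Lambda_1$.}

Choose $u',u''$ with $d<u'<u''<u-\kappa$. By the definition of $d$, for each $\gamma$ there are a dyadic rational $x>0$ and a finite $q$ with $\Phi^q_p(\gamma^{[x]})<u'$. By compactness, one $q$ and a finite set of $x$ suffice. Let $y$ be a large power of two, with $xy\ge1$ for all these $x$, and let $\Lambda_1\ge\max xy$. Then every type sequence $w$ satisfies $\Phi^q_p(w,n)<u'$ at one of the finitely many scales $n=xyn_0$. These scales lie in $W_j$ and are multiples of $q$.

For such $w$ and $n$, classify the core sequences with types $w$ by their first $e$ digits and the value of $S_{\tau_0}(0,n)$. Two members of a class are related by $\approx_{\tau,n}$ for every $\tau\in I_{\Lambda_1n_0}$. Apply Proposition \ref{dig}(a) to the $q$ equal parts of $(0,n]$, and use \eqref{fup} with $p'=p-1$. The number of classes, multiplied by $B^{f_{\ell_j}(w,n)}$, is at most
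\[
B^{n\Phi^q_p(w,n)+2Gn/E+O(qn_0)}\le B^{(u''+2G/E)n}
\]
if $y$ is large. For any $\nu$, one of the scales $n$ serves a set of type sequences whose measure is at least a fixed positive constant $c$. There are $3^{kn}$ words of $n$ types. So Cauchy--Schwarz gives $C_j(\nu,\tau,n)\ge c^2B^{-(u''+\kappa)n}$ for all these $\tau$, which proves (ii).

\smallskip
(iii) \emph{$A(j,M+\eps n_0)\ge A(j,M)-\eps-o(1)$.}

For $n\ge M$, passing to the smaller interval multiplies the mean by at most $B^{\eps n_0}\le B^{\eps n}$. For $n<M$, the function $C_j$ varies by a factor of at most $10$ on $I_M$. This is Proposition \ref{conc}(b), applied for each choice of the first $e$ cores and the first $n$ types.

\smallskip
Let $M$ run from $n_0$ to $\Lambda_1n_0$ in steps of $\eps n_0$. The sum of $A(j,M)$ over these values is bounded in terms of $u$ and $\eps$, and it is nonincreasing in $j$. Choose $j_*$ so large that, for some $j<j_*$, we must have $A(j,M)-A(j+1,M)\le\eps$ for all these $M$. Fix such a $j$, and let $M$ be the first value with $A(j,M)\le u$. By (i)--(iii),
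\begin{equation}\label{tuned}
A(j,M)\le u,\qquad A(j+1,M)>u-3\eps .
\end{equation}
Let $n_-$ and $n_+$ be the endpoints of $W_{j+1}$. We use the notation
\[
\ell=\ell_{j+1}=n_-/K,\quad T_1=Kn_-,\quad m=K^2n_-,\quad M^+=n_+/K^4,\quad T_2=n_+/K .
\]
Thus $\ell_j=Km$, and $W_j$ runs from $K^2m$ to $M^+$. For $g<p$ let $\bar t_g$ be an $m$-digit number in $J_g$ other than its right endpoint. Put
\[
J(\bar t)=\prod_{g<p}[\bar t_g,\bar t_g+B^{-M^+}]\times I_M\times\prod_{g>p}J_g\ \subset J.
\]

\medskip\noindent\emph{Step 3: a cover of $F_t$, for every $\bar t$ and every $t\in J(\bar t)$.}
For $n\in W_j$, partition the core sequences according to their first $e$ cores, their first $n$ types, and the half-open mesh interval of length $B^{-n}$ which contains $S_{t_p}(0,\infty)$. These partitions are nested, so their cells form a finite tree. Give a cell of level $n$ the capacity $B^{f_{\ell_j}(w,n)-(u+\eps)n}$.

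Suppose that some probability measure $\nu$ gives each cell at most its capacity. The sequences related to a given $\xi$ by $\approx_{t_p,n}$ lie in at most $11$ cells, all with the same first $n$ types as $\xi$. Hence $C_j(\nu,t_p,n)\le11B^{-(u+\eps)n}$. By Proposition \ref{conc}(b), the mean over $I_M$ is larger by a factor of at most $O(n)$. This contradicts \eqref{tuned}. By the max-flow min-cut theorem, the core sequences are therefore covered by cells of total capacity less than $1$.

Consider the points of $F_t$ whose cores lie in a given cell of level $n$. Fix the first $e$ letters, and fix the $z_{ih}$ up to the times $T_{ih}$. For $g>p$, apply Proposition \ref{dig}(a) on $(e,n]$. For $g<p$, replace $t_g$ by $\bar t_g$, which moves points by at most $B^{-n}$. Then apply the second part of Proposition \ref{dig}(a) to each of the at most $2n/\ell_j$ pieces. Since $m/\ell_j=1/K$, these points lie in
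\[
B^{f_{\ell_j}(w,n)+O(n/K)}\le B^{f_{\ell_j}(w,n)+\eps n}
\]
cubes of side $O(B^{-n})$. We enlarge them slightly to open rational cubes. The resulting cover of $F_t$ satisfies $\sum\abs{U}^{u+6\eps}=O(B^{-4\eps\min W_j})<\eps$.

\medskip\noindent\emph{Step 4: the new measure.}
Choose $\nu$, with rational probabilities for words of length $n_+$, which witnesses the second inequality in \eqref{tuned}. The values of the profile at the multiples of $\ell$ up to $n_+$ have only polynomially many possibilities in $n_0$. Condition $\nu$ on the most probable one, and keep the name $\nu$. Then
\begin{equation}\label{nu}
\mean_{\tau\in I_M}C_{j+1}(\nu,\tau,n)\le B^{-(u-4\eps)n}\qquad(n\in W_{j+1}).
\end{equation}
Fix a type sequence $w^0$ in the support. The profiles of the others are within $\ell$ of that of $w^0$ up to time $n_+$. By \eqref{two} and \eqref{nu}, for each $n\in W_{j+1}$ some $w$ in the support has $f_\ell(w,n)\ge(u-4\eps-2)n$. Now \eqref{fup}, with $p'=G/2$ and $q=q_0$, gives
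\[
\Phi^{q_0}_{G/2}(w^0,n)\ge u-4\eps-2-2G/E-O(1/K)\ge d-3 .
\]
By \eqref{boost},
\[
\Phi(w^0,n)\ge d+\sigma k-3\qquad(n\in W_{j+1}).
\]

Assume $K\ge\max(\Lambda,E)$. By Proposition \ref{switch}, let $w^1$ switch from $w^*$ to $w^0$ starting at time $n_-$, and let $w^2$ switch from $w^0$ to $w^*$ starting at time $T_2$. As $\sigma k\ge40$, we have $\Phi(w^1,n)\ge d+17$ for $L_1<n\le n_+$, and $\Phi(w^2,n)\ge d+17$ for $n\ge n_-$.

Choose a word $\zeta$ of $T_1$ cores with $\nu(\zeta)\ge B^{-O(T_1)}$. Define a measure $\tilde\mu$ as follows.
\begin{itemize}
\item The first $L$ letters are distributed as under $\mu$.
\item The types in $(L,T_1]$ are those of $w^1$, and the types after $T_2$ are those of $w^2$.
\item The cores in $(T_1,T_2]$ are drawn, independently, from $\nu$ conditioned on the prefix $\zeta$.
\item Given these choices, all remaining entries are independent and uniform.
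\end{itemize}
Let $w$ be a type sequence in the support of $\tilde\mu$. Its profile is within $L$ of that of $w^1$ up to time $T_1$, and within $L+\ell$ of it up to time $T_2$. It is within $3T_1$ of that of $w^2$ at all times. For large $L_1$ and $K$ it follows that
\begin{equation}\label{ample}
\Phi(w,n)\ge d+15\qquad\text{if }L_1<n\le m\text{ or }n>KM^+ .
\end{equation}

Choose $\bar t$ uniformly at random. Call $w$ \emph{good} for $\bar t$ if, with the loads given by $w$,
\[
c_{\bar t_g}(x,y)\le n_0^5B^{-Q_g(x,y)}
\]
for all $g<p$ and all $T_1\le x<y\le T_2$ with $y-x\le m$. By Proposition \ref{dig}(b),(d) and Markov's inequality, each $w$ is good with probability $1-o(1)$. Hence, for a fraction $1-o(1)$ of the $\bar t$, the good sequences have $\tilde\mu$-measure at least $1/2$. Call these $\bar t$ \emph{admissible}, and for them let $\mu'$ be $\tilde\mu$ conditioned on goodness. Then $\mu'\le2\tilde\mu$. The measure $\mu'$ has the form required of a condition, and its first $L_1$ letters are distributed as under $\mu$. Put
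\[
s'(n)=\min(s(n),u-6\eps)\quad\text{for }m<n\le KM^+,\qquad s'(n)=s(n)\quad\text{otherwise}.
\]

\medskip\noindent\emph{Step 5: the energy.}
We estimate the mean over $J(\bar t)$ of the energy of $(\mu',s')$ in four ranges of $n$.

\smallskip
\emph{The range $n\le L_1$.} These terms are unchanged, and their sum is the step function of Step 1. As $m\to\infty$, the average over $\bar t$ of its mean is eventually less than $1-2\theta$.

\smallskip
\emph{The range $L_1<n\le m$.} Use $\mu'\le2\tilde\mu$. By Proposition \ref{dig}(d), averaging over $\bar t_g$ and then over $t_g$ gives at most $10$ times the mean over $J_g$. So the bound of Proposition \ref{margin} for the old box $J$ applies, up to a constant factor. By \eqref{ample}, and since $s'\le d+2$, the $n$th term has average at most $B^{-n}$ when $L_1$ is large. This range contributes less than $\theta$ on average.

\smallskip
\emph{The range $m<n\le KM^+$.} Here $T_1\le e$ and $n\le T_2$. Condition on the cores of both samples. They must be related by $\approx_{t_p,n}$. For $g<p$, goodness and Proposition \ref{dig}(c),(d) give
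\[
c_{t_g}(e,n)\le B^{-Q^\ell_g(e,n)+o(n)},
\]
because the pieces have length at most $\ell\le m$ and their number is bounded as $n_0\to\infty$. For $g>p$, use Proposition \ref{dig}(b). After averaging over these $t_g$, the conditional probability of $\sim_{t,n}$ is at most $B^{-f_\ell(w,n)+o(n)}$.

Related core sequences share their first $T_1$ cores. Replacing these by $\zeta$ preserves the relation and changes $f_\ell$ by $O(T_1)$. Removing the conditioning on $\zeta$ costs a factor $B^{O(T_1)}$. Since $T_1<n/K$, \eqref{nu} gives
\[
\mean_{t\in J(\bar t)}\mu'^2\{\sim_{t,n}\}\le B^{-(u-4\eps)n+O(n/K)+o(n)}\le B^{-(u-5\eps)n}.
\]
This range contributes at most $\sum_{n>m}B^{-\eps n}=o(1)$.

\smallskip
\emph{The range $n>KM^+$.} Apply Proposition \ref{margin} to $J(\bar t)$, whose sides other than the $p$th have length at least $B^{-M^+}\ge B^{-n/K}$. By \eqref{ample}, the $n$th term has mean at most $B^{-n}$. This range contributes $o(1)$.

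\smallskip
Altogether, the average of the mean energy over the admissible $\bar t$ is at most $1-\theta+o(1)$. Fix a large $n_0$ and an admissible $\bar t$ for which the mean energy is less than $1$.

Finally, divide $J(\bar t)$ into small products of $B$-adic intervals. On at least one of them, say $J'$, the mean energy is less than $1$. Each cover from Step 3 remains a cover for nearby parameters. By compactness of $J(\bar t)$, if the division is fine enough, then one such cover serves all of $J'$, and $\abs{J'}<\eps$. Thus $(J',\mu',s')$ has the required properties. \qed

\begin{thebibliography}{99}
\bibitem{AHLM} K.~B.~Athreya, J.~M.~Hitchcock, J.~H.~Lutz and E.~Mayordomo, Effective strong dimension in algorithmic information and computational complexity, \emph{SIAM J. Comput.} 37 (2007), 671--705.
\bibitem{B} A.~Banaji, Self-affine sets with distinct lower and upper box dimensions, arXiv:2612.11237 (2026).
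\bibitem{BBS} V.~Becher, Y.~Bugeaud and T.~A.~Slaman, The irrationality exponents of computable numbers, \emph{Proc. Amer. Math. Soc.} 144 (2016), 1509--1521.
\bibitem{BY} M.~Braverman and M.~Yampolsky, \emph{Computability of Julia Sets}, Springer, 2009.
\bibitem{DS} T.~Das and D.~Simmons, The Hausdorff and dynamical dimensions of self-affine sponges: a dimension gap result, \emph{Invent. Math.} 210 (2017), 85--134.
\bibitem{Du} S.~Dube, Undecidable problems in fractal geometry, \emph{Complex Systems} 7 (1993), 423--444.
\bibitem{F} K.~Falconer, \emph{Fractal Geometry: Mathematical Foundations and Applications}, Wiley, 1990.
\bibitem{H} J.~M.~Hitchcock, Correspondence principles for effective dimensions, \emph{Theory Comput. Syst.} 38 (2005), 559--571.
\bibitem{HM} M.~Hochman and T.~Meyerovitch, A characterization of the entropies of multidimensional shifts of finite type, \emph{Ann. of Math.} 171 (2010), 2011--2038.
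\bibitem{JK} T.~Jolivet and J.~Kari, Undecidable properties of self-affine sets and multi-tape automata, arXiv:1401.0705 (2014).
\bibitem{K} R.~Kaufman, On Hausdorff dimension of projections, \emph{Mathematika} 15 (1968), 153--155.
\bibitem{LM} J.~H.~Lutz and E.~Mayordomo, Dimensions of points in self-similar fractals, \emph{SIAM J. Comput.} 38 (2008), 1080--1112.
\bibitem{M} I.~D.~Morris, An inequality for the matrix pressure function and applications, \emph{Adv. Math.} 302 (2016), 280--308.
\bibitem{T} K.~Tadaki, A generalization of Chaitin's halting probability $\Omega$ and halting self-similar sets, \emph{Hokkaido Math. J.} 31 (2002), 219--253.
\bibitem{ZW} X.~Zheng and K.~Weihrauch, The arithmetical hierarchy of real numbers, \emph{Math. Log. Quart.} 47 (2001), 51--65.
\end{thebibliography}

\end{document}
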